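# Multi-Head Closure Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A closure certificate proves a linear temporal logic (LTL) property by an induction that always shortens a trajectory at the same end. We weaken this hypothesis by letting the induction choose among several *heads*, which shorten pieces of the trajectory. The resulting certificates are sound for LTL, and those with one head include closure certificates, vector closure certificates and co-Büchi ranking functions. Every further head adds power. For each $h\ge1$ we give a deterministic piecewise-affine system on a compact planar set whose safety has a semilinear certificate with $h+1$ heads. It has no certificate with at most $h$ heads that is definable in an o-minimal expansion of the real field, whichever Büchi automaton is used. This excludes polynomials of every degree and ReLU, sigmoid or tanh networks of every size. We also show that semilinear multi-head certificates are complete for LTL on rational constant-rate systems with acyclic switching, with no robustness assumption.

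## 1 Introduction

Deductive verification of a dynamical system searches for a proof within a class of functions, such as polynomials or neural networks. The strength of a proof rule therefore depends on what it can prove with functions from that class. Barrier certificates [2] describe invariant sets of states. Murali, Trivedi and Zamani [1] introduced *closure certificates*, which describe transition invariants [3], and proved that they verify LTL specifications. This paper weakens the hypothesis of their theorem and shows that the gain cannot be recovered by enlarging any o-minimal template.

**Closure Certificates with One Head.** A closure certificate $\mathcal T$ is nonnegative on transitions and satisfies
$$\mathcal T(x',y)\ge0\implies\mathcal T(x,y)\ge0\qquad\text{whenever }x\to x'.$$
Only the first argument moves, and this limits the rule. Suppose that $\mathcal T$ proves that a set $\mathcal X_u$, disjoint from the initial states, is unreachable. Then
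$$\{x\notin\mathcal X_u:\ \mathcal T(x,y)<0\text{ for all }y\in\mathcal X_u\}$$
is an inductive state invariant proving the same fact. It is semialgebraic if $\mathcal T$ and $\mathcal X_u$ are. So a polynomial closure certificate may have lower degree than any barrier certificate [1, Theorem 3], but it cannot succeed where all semialgebraic state invariants fail.

**Closure Certificates with Several Heads.** A path from $x$ to $y$ can also be shortened at its last step. Induction on its length therefore needs only
$$\mathcal T(x',y)\ge0\ \wedge\ \mathcal T(x,y')\ge0\implies\mathcal T(x,y)\ge0\qquad\text{whenever }x\to x',\ y'\to y. \tag{1}$$
We regard the two ends as heads that move towards each other.

As an example, consider a system that starts at $1$, halves its state any number of times, and then doubles it repeatedly. It never reaches $3/4$. A state invariant for the doubling phase must contain every $2^{-j}$ and omit every $\frac34 2^{-j}$, which no semialgebraic set does. Under (1), the heads can cancel one halving against one doubling. The certificate then only has to track the ratio $y/x$ between $1/2$ and $2$, and a polynomial does so (Section 6.1). Cutting a path into several pieces provides further heads.

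**Contributions.**

1. We define multi-head closure certificates and prove that they verify LTL (Theorem 1). Theorem 6 of [1] is a special case with one head.
2. We prove that semilinear certificates are complete for LTL on rational constant-rate systems with acyclic switching (Theorem 2).
3. We show that one head covers several existing rules (Theorem 3), and that $h+1$ heads are strictly stronger than $h$ heads over o-minimal templates (Theorem 4).
4. We give a nondeterministic system with a *polynomial* two-head certificate and no o-minimal one-head certificate. We also give a polynomial map whose safety has a semialgebraic two-head proof, but no continuous barrier certificate and no continuous closure certificate in the sense of [1].

**Related works.** Closure certificates have been extended to neural templates [7], controller synthesis [6], interpolation sequences [5] and vectors of functions [4]. The separation in [4], like that in [1], concerns a fixed template. Our lower bounds hold for all o-minimal templates at once. Complete rules for temporal properties are known when the functions are unrestricted [3, 8, 9]. Bergsträßer et al. [10] relax and automate the well-foundedness test for transition invariants in linear arithmetic, while keeping a one-sided induction. Blicha et al. [11] use transition invariants that are inductive on one side or on the other. Safe systems without semialgebraic invariants are known from the orbit problem [16].

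Scheduling several executions so that a simple relation holds between them is an idea from self-composition [12] and from relational and inductive reasoning about Horn clauses [13, 14]. We apply it to pieces of one trajectory. Our lower bound is a cut-and-paste argument in the spirit of Yao and Rivest's theorem for multi-head automata [15], with o-minimality in place of finite memory. The systems in Theorem 2 are real-valued relatives of flat counter automata, whose reachability relations are definable using integer variables [17]. Our certificates use no integer variables.

## 2 Preliminaries

We write $R^+$ for the transitive closure of a relation $R$, and $\mathbf e_i$ for the $i$th unit vector.

### 2.1 Discrete-time Dynamical Systems

A system $\mathfrak S=(\mathcal X,\mathcal X_0,f)$ has a state set $\mathcal X$, initial states $\mathcal X_0\subseteq\mathcal X$ and a transition relation $f\subseteq\mathcal X\times\mathcal X$. We assume compactness only where stated. A labeling $\mathcal L:\mathcal X\to\Sigma$ into a finite alphabet turns each infinite path from $\mathcal X_0$ into a trace.

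### 2.2 Specifications

We write $\mathfrak S\models\phi$ if every trace satisfies the LTL formula $\phi$. Let $\mathcal A=(\Sigma,Q,Q_0,\delta,Acc)$ be a nondeterministic Büchi automaton (NBA) for $\neg\phi$. The *product* has states $Z=\mathcal X\times Q$, initial states $Z_0=\mathcal X_0\times Q_0$ and accepting states $F=\mathcal X\times Acc$. Its transitions are
$$(x,q)\to(x',q')\iff x'\in f(x)\text{ and }q'\in\delta(q,\mathcal L(x)).$$
Then $\mathfrak S\models\phi$ exactly when no path from $Z_0$ visits $F$ infinitely often.

Safety is the formula $\mathsf G\neg\mathsf{bad}$. The *standard automaton* for its negation stays in $q_0$ until it reads $\mathsf{bad}$, and then stays in the accepting state $q_1$.

### 2.3 Templates

A set is *semilinear* if it is a finite Boolean combination of rational linear inequalities. A function, possibly discontinuous, is semilinear if its graph is. Semilinear sets are closed under projection. Finite data, such as modes and automaton states, are handled by cases.

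An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with parameters, is a finite union of points and intervals. We use *uniform finiteness*: in a definable family of subsets of $\mathbb R$, the number of boundary points is bounded [18, Chapter 3].

Below, *definable* refers to an arbitrary fixed o-minimal expansion. One example is $\mathbb R_{\mathrm{an},\exp}$ [19]. It defines all semialgebraic functions, $\exp$, $\log$, sine on bounded intervals, and all feedforward networks with ReLU, sigmoid or tanh activations.

## 3 Multi-Head Closure Certificates

### 3.1 Stages and Heads

A *staging* is a partition of $\to$ into relations $\to_1,\dots,\to_k$, possibly empty, such that
$$x\to_i y\to_j z\implies i\le j. \tag{2}$$
The trivial staging $k=1$ is always available.

A *configuration* is a tuple $s=(s_1,\dots,s_k)$ of *segments* $s_i\in(Z\times Z)\cup\{\bot\}$, where $\bot$ stands for an empty piece of path.

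- It is *genuine* if every $s_i$ is $\bot$ or belongs to $\to_i^+$.
- It is a *chain from $x$ to $y$* if its entries other than $\bot$ are, in order, $(p_0,p_1),\dots,(p_{r-1},p_r)$ with $r\ge1$, $p_0=x$ and $p_r=y$.

By (2), if $x\to^+y$ then there is a genuine chain from $x$ to $y$.

A *head* is a pair $(i,\mathrm{left})$ or $(i,\mathrm{right})$. It is *active* at $s$ if $s_i\ne\bot$. For $s_i=(x,y)$, its *reducts* are the configurations obtained by replacing $s_i$ with

- $(x',y)$ where $x\to_i x'$, for the left head;
- $(x,y')$ where $y'\to_i y$, for the right head;
- $\bot$, for either head, provided that $x\to_i y$.

### 3.2 Certificates for LTL Specifications

Given a real function $\mathcal T$ on configurations, write $x\leadsto y$ if some chain $s$ from $x$ to $y$ has $\mathcal T(s)\ge0$.

**Definition 3.1 (Multi-Head Closure Certificate).** An *$h$-head closure certificate* for $\mathfrak S$ and $\mathcal A$ consists of a staging, a set $H$ of $h$ heads with at least one per stage, a function $\mathcal T$ on configurations, potentials $V_1,\dots,V_p:Z\times Z\to\mathbb R$, and $\xi>0$, such that the following hold.

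**(C1)** For every configuration $s$, if each head of $H$ that is active at $s$ has a reduct $s'$ with $\mathcal T(s')\ge0$, then $\mathcal T(s)\ge0$.

**(C2)** For all $z_0\in Z_0$ and $y,y'\in F$ with $z_0\leadsto y$, $z_0\leadsto y'$ and $y\leadsto y'$, there is a $j$ with
$$0\le V_j(z_0,y')\le V_j(z_0,y)-\xi .$$

The certificate is definable, or semilinear, if its staging and its functions are.

For $k=1$, condition (C1) says that $\mathcal T(\bot)\ge0$, that $\mathcal T$ is nonnegative on transitions, and that an induction step holds. With only the left head, that step is condition (18) of [1]. With both heads, it is the weaker condition (1). The disjunction in (C2) follows [3, 4].

We often use the contrapositive of (C1), stated for $N=\{s:\mathcal T(s)<0\}$:

**(D)** At every $s\in N$, some active head of $H$ has all its reducts in $N$.

Conversely, if a set $N$ satisfies (D), then the function equal to $-1$ on $N$ and $0$ elsewhere satisfies (C1).

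**Lemma 3.2.** *Under (C1), every genuine configuration $s$ has $\mathcal T(s)\ge0$. In particular, $x\to^+y$ implies $x\leadsto y$.*

*Proof.* Choose a witnessing path for each segment and use induction on their total length. For each active head, deleting the transition at that head gives a genuine reduct of smaller total length. So the premise of (C1) holds, vacuously if the total length is zero. ∎

**Theorem 1 (Multi-Head Closure Certificates verify LTL).** *Let $\mathcal A$ be an NBA for $\neg\phi$. If $\mathfrak S$ and $\mathcal A$ have an $h$-head closure certificate for some $h$, then $\mathfrak S\models\phi$.*

*Proof.* Suppose that a path from $z_0\in Z_0$ visits accepting states $y_1,y_2,\dots$ at increasing positive times. By Lemma 3.2, $z_0\leadsto y_a$ and $y_a\leadsto y_b$ for all $a<b$. Color each pair $a<b$ with an index $j$ given by (C2). Ramsey's theorem yields an infinite subsequence whose pairs all have one color $j$. Along it, $V_j(z_0,\cdot)$ stays nonnegative and drops by at least $\xi$ at every step. This is impossible. ∎

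The following observation is used in two constructions.

**Lemma 3.3.** *Suppose that $H$ contains every left head. For each stage $i$, let $R_i\supseteq{\to_i}$ be a relation such that $x\to_i x'$ and $(x',y)\in R_i$ imply $(x,y)\in R_i$. Call $s$ well-formed if $s_i\in R_i\cup\{\bot\}$ for all $i$. Then the set $N_1$ of ill-formed configurations satisfies (D).*

*Proof.* If $s_i=(x,y)\notin R_i$, use the left head of stage $i$. We do not have $x\to_i y$, and no pair $(x',y)$ with $x\to_i x'$ lies in $R_i$. ∎

## 4 Synthesizing Multi-Head Closure Certificates

### 4.1 SMT and Sum-of-Squares Conditions

Let the system and labeling be semialgebraic. Fix $H$ and semialgebraic templates for the staging and the functions. Reducts and chains occur only in premises, so (2), (C1) and (C2) are universal formulas in the template parameters. The existence of a certificate in the template is thus an $\exists\forall$ sentence over the reals. It is decidable, and it has the form used for counterexample-guided synthesis in [1].

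For $k=1$ and a map $f$, write $\mathcal T_{q,r}$ for the component indexed by automaton states $q,r$. For fixed $\tau_1,\tau_2\ge0$, condition (1) follows from
$$\mathcal T_{q,r}(x,f(y))\ \ge\ \tau_1\mathcal T_{q',r}(f(x),f(y))+\tau_2\mathcal T_{q,r'}(x,y)$$
for all $q'\in\delta(q,\mathcal L(x))$ and $r\in\delta(r',\mathcal L(y))$. This inequality is linear in $\mathcal T$ and still involves only two state variables, so it admits the usual sum-of-squares encoding. Our separations concern the implications of Definition 3.1. We do not claim them for this convex strengthening.

### 4.2 Completeness for Constant-Rate Systems

**Definition 4.1.** A *rational constant-rate system with acyclic switching* has states $(i,x)$, with a mode $i\in\{1,\dots,m\}$ and $x\in X_i\subseteq\mathbb R^n$. Its transitions are

- *flows* $(i,x)\to(i,x+a_i)$ for $x\in G_i$, where $a_i\in\mathbb Q^n$ and $G_i\subseteq X_i\cap(X_i-a_i)$;
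- *jumps* $(i,x)\to(j,x')$ with $j>i$.

The sets $X_i$ and $G_i$, the jump relation, the initial set and the labeling are semilinear. They need not be bounded or closed.

**Theorem 2 (Completeness).** *Let $\mathfrak S$ be such a system and let $\mathcal A$ be any NBA for $\neg\phi$. Then $\mathfrak S\models\phi$ if and only if $\mathfrak S$ and $\mathcal A$ have a semilinear multi-head closure certificate.*

The proof is in Appendix A. If flows were allowed to have real durations, the duration vectors of violations would form finitely many rational polyhedra. The heads descend along integer recession directions of these polyhedra until only a bounded question remains. Definable one-head certificates are incomplete for this class, as shown at the end of Section 6.1.

## 5 Subsuming and Separating Existing Approaches

### 5.1 Existing Rules Have One Head

**Theorem 3 (Subsumption).** *Each of the following yields a one-head closure certificate, which is definable if the given data are.*

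1. *A closure certificate for LTL [1, Definition 3.3].*
2. *A vector closure certificate for LTL [4, Definition 3.5].*
3. *A set $I\supseteq Z_0$ closed under $\to$, together with a function $V\ge0$ on $I$ that never increases along transitions from $I$ and drops by at least $\xi$ along transitions from $I\cap F$.*

*Proof.* Take $k=1$, the left head, and $\mathcal T(\bot)=0$. In case 1, keep $\mathcal T$ and put $V_1=\mathcal T$.

In case 2, the vector $\mathbf T=(\mathcal T_1,\dots,\mathcal T_p)$ is nonnegative on transitions. It satisfies $\mathbf T(x,y)\ge A\,\mathbf T(x',y)$ for $x\to x'$, where $A$ is a nonnegative matrix. Hence $\mathcal T=\min_j\mathcal T_j$ satisfies (C1). The remaining condition of [4] says that some $\mathcal T_j(z_0,\cdot)$ drops by a fixed amount from $y$ to $y'$ whenever $z_0\leadsto y\leadsto y'$ and $y,y'\in F$. This gives (C2) with $V_j=\mathcal T_j$.

In case 3, put $\mathcal T(x,y)=0$ if $x\notin I$, or if $x,y\in I$ and $V(y)\le V(x)-\xi\mathbf 1_F(x)$. Put $\mathcal T(x,y)=-1$ otherwise. The assumptions give (C1), and (C2) holds with $V_1(z_0,y)=V(y)$, extended by zero outside $I$. ∎

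Case 3 includes vector co-Büchi ranking functions $\mathbf B$ [4, Definition 3.2], with $I=\{\mathbf B\ge0\}$ and $V=\mathcal B_1$. It also includes barrier certificates $\mathcal B$, with the standard automaton, $I=\{\mathcal B\le0\}\times\{q_0\}$ and $V=0$.

### 5.2 Every Head Adds Power

**Theorem 4 (Strict Hierarchy).** *For every $h\ge1$ there is a deterministic piecewise-affine system on a compact subset of $\mathbb R^2$, with semilinear initial and bad sets, such that the following hold for $\phi=\mathsf G\neg\mathsf{bad}$.*

1. *With the standard automaton, there is a semilinear $(h+1)$-head closure certificate.*
2. *For every NBA for $\neg\phi$ and every o-minimal expansion of the real field, there is no definable closure certificate with at most $h$ heads.*

The proof is in Appendix B. The system, whose map is discontinuous, reads the digits of a stored number $h+1$ times and accumulates parity checks that cancel. With one head per pass, the cancellation is checked digit by digit. With fewer heads, changing at most two digits turns a false configuration into a genuine one without changing the sign of $\mathcal T$.

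The lower bound uses (C2) only to exclude $z_0\leadsto y\leadsto y$ for initial $z_0$ and accepting $y$. It therefore survives if (C2) is replaced by any other well-foundedness test that excludes such loops. By Theorem 3, none of the rules in Section 5.1 verifies these systems with a definable template.

## 6 Case Studies

### 6.1 A Halving and Doubling System

Let $\mathcal X=\{0,1\}\times[0,1]$ and $\mathcal X_0=\{(0,1)\}$, with
$$f(0,x)=\{(0,x/2),\,(1,x)\},\qquad f(1,x)=\{(1,\min(2x,1))\}.$$
The bad set is $\{1\}\times[0.6,0.9]$.

**Proposition 6.1.** *With the standard automaton, this system has a one-stage, two-head certificate for $\mathsf G\neg\mathsf{bad}$ whose components $\mathcal T_{q,r}$ are polynomials. It has no definable one-head certificate for any NBA for $\mathsf F\,\mathsf{bad}$.*

*Proof.* Define $U((\mu,x),(\nu,y))=U_{\mu\nu}(x,y)$ by
$$U_{00}=x-2y,\qquad U_{10}=-1,\qquad U_{11}=(y-2x)(1-y),$$
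$$U_{01}=(2y-x)(y-x)^2(y-2x)(1-y).$$
Interpolation in $\mu,\nu$ makes $U$ a single polynomial. It vanishes on transitions.

If $U_{00}$, $U_{10}$ or $U_{11}$ is negative, then every move of the left head keeps $U$ negative. If $U_{01}<0$, then $y<1$ and there are two cases.

- If $x/2<y<x$, move the left head. Both $U_{01}(x/2,y)$ and $U_{11}(x,y)$ are negative.
- If $x<y<2x$, move the right head. The predecessors of $(1,y)$ are $(1,y/2)$ and $(0,y)$. Both $U_{01}(x,y/2)$ and $U_{00}(x,y)$ are negative.

On the product, put $\mathcal T(\bot)=0$ and
$$\mathcal T_{q_0,q_0}=U,\qquad\mathcal T_{q_0,q_1}=0.9+\mu-x,\qquad\mathcal T_{q_1,q_0}=-1,\qquad\mathcal T_{q_1,q_1}=0 .$$
This function is nonnegative on transitions, so $\bot$ is never a reduct of a negative pair. The moves above establish (D) for $\mathcal T_{q_0,q_0}$, because a left move into $q_1$ gives the value $-1$. The left head also works for $\mathcal T_{q_1,q_0}$.

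If $\mathcal T_{q_0,q_1}<0$, then $\mu=0$ and $x>0.9$, and we move the right head. Either it stays in $q_1$ and the value is unchanged, or it moves to a bad state $(1,y)$ paired with $q_0$. In the latter case $x/2<y<x$, so $U_{01}<0$. Thus (D) holds. Condition (C2) is vacuous because $\mathcal T_{q_0,q_1}<0$ at the initial state.

Now suppose that a definable one-head certificate exists for some NBA. It has one stage. For each $j$, choose an accepting run on the labels of the sequence
$$(0,1),\dots,(0,2^{-j}),\ (1,\tfrac34 2^{-j}),\dots,(1,\tfrac34),\ (1,1),(1,1),\dots$$
By the pigeonhole principle, there are $z_0\in Z_0$, $q\in Q$ and $y\in F$ such that, for infinitely many $j$,
$$z_0\to^+((1,2^{-j}),q)\qquad\text{and}\qquad((1,\tfrac34 2^{-j}),q)\to^+y\to^+y .$$

Suppose that the head is the left one. By Lemma 3.2, the definable set $\{x:\mathcal T(((1,x),q),y)\ge0\}$ accumulates at $0$, so it contains an interval $(0,\varepsilon)$. Hence it contains $2^{-j}$ for one of these $j$. Applying (C1) backwards along the first path gives $z_0\leadsto y$. For the right head, the same reasoning applies to $\{x:\mathcal T(z_0,((1,x),q))\ge0\}$ and the second path. In both cases $z_0\leadsto y\leadsto y$, which contradicts (C2). ∎

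The same lower bound applies within the class of Definition 4.1. Let a counter rise from $0$ in unit steps, switch at any time to falling in unit steps, and jump to a bad fixed point if it falls to $1/2$. This system is safe. Repeat the argument with $j$, $j+\frac12$ and a neighborhood of $+\infty$ in place of $2^{-j}$, $\frac34 2^{-j}$ and $(0,\varepsilon)$.

### 6.2 A Polynomial Map of the Torus

Let $e^{2\pi i\alpha}=\lambda=(3+4i)/5$. Since $\lambda$ is not an algebraic integer, $\alpha$ is irrational. On $(\mathbb R/\mathbb Z)^2$ define
$$f(\theta,\psi)=(\theta+\alpha,\ \psi+2\theta+\alpha),\qquad\rho(\theta,\psi)=(-\theta,\ \psi+\tfrac12).$$
On the unit torus in $\mathbb C^2=\mathbb R^4$, these are the polynomial maps $(w,z)\mapsto(\lambda w,\lambda w^2z)$ and $(w,z)\mapsto(\bar w,-z)$. Let $x_0=(0,0)$ be initial and let $x_u=\rho x_0$ be unsafe. We apply Lemma 3.2 directly to the system, with one stage and two heads.

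Substitution gives $f\rho f=\rho$. Clearly $\rho x\ne x$ for all $x$. Also $\rho x\neq fx$, since equality would make $2\theta+\alpha$ equal to both $0$ and $\frac12$. Let
$$N=\{(x,y):\ y=\rho x\ \text{ or }\ y=f\rho x\}.$$
This algebraic set contains no transition, because $f$ is injective. The left head sends $(x,\rho x)$ to $(fx,f\rho(fx))$, and the right head sends $(x,f\rho x)$ to $(x,\rho x)$. So (D) holds, and $(x_0,x_u)\in N$ proves safety. This is the classical midpoint argument for reversible maps [21], written as a certificate.

By Weyl's equidistribution theorem [20], the forward orbit $\{(t\alpha,t^2\alpha)\}$ of $x_0$ is dense. Its image under $\rho$ is the backward orbit of $x_u$, which is therefore also dense. A barrier certificate is nonpositive on the first orbit and positive on the second. For a safety closure certificate in the sense of [1], $\mathcal T(\cdot,x_u)$ is negative on the first and nonnegative on the second, apart from $x_u$ itself. Neither function can be continuous on any nonempty open subset of the torus.

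## 7 Conclusion

The induction step of a closure certificate can be weakened by allowing a choice of heads. The resulting rules are sound for LTL and form a strict hierarchy over o-minimal templates, whose lowest level contains the rules of [1, 4]. Semilinear certificates are complete for rational constant-rate systems with acyclic switching. We leave open whether the convex condition of Section 4.1 gives a similar separation, and whether Theorem 2 extends to useful classes with cyclic switching.

## A Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, assume that $\mathfrak S\models\phi$.

**Normal form.** Split each mode $i$ into the sign cells of the affine forms $g$ that describe $X_i$, $G_i$ and the labeling. A flow step that changes the cell strictly increases
$$\sum_g\operatorname{sgn}(g(x))\,\operatorname{sgn}(g(a_i)-g(0)).$$
We may therefore regard the cells as modes and these steps as jumps. After this change, each $X_i$ is convex and has a constant label $\sigma_i$. Either mode $i$ has no flows, or it is *flowing*, meaning that its flows are all pairs $(x,x+a_i)$ in $X_i\times X_i$.

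**Stages.** Give the flows of mode $i$ stage $2i-1$ and the jumps from mode $i$ stage $2i$. Use all left heads. Call stage $2i-1$ *moving* if mode $i$ is flowing and $a_i\ne0$. Let $M$ be the set of moving stages.

For $j\notin M$, put $R_j={\to_j^+}$. This relation is semilinear: two jumps of one stage cannot be consecutive, and a flow with $a_i=0$ changes only the automaton state.

For $j=2i-1\in M$, let $R_j$ consist of the pairs $((i,x,q),(i,y,q'))$ such that

- $x,y\in X_i$ and $y=x+\lambda a_i$ for a real $\lambda\ge1$;
- $q'\in\delta(q,\sigma_i^t)$ for some integer $t\ge1$.

These relations satisfy the hypotheses of Lemma 3.3. Let $N_1$ be the resulting set of ill-formed configurations.

For a well-formed $s$, let $\lambda(s)\in\mathbb R_{\ge0}^M$ list the numbers $\lambda$, with $0$ for $\bot$. Put $S(s)=\prod_{j\in M}S_j$, where $S_j=\{0\}$ if $s_j=\bot$, and otherwise
$$S_j=\{t\in\mathbb N_{\ge1}:q'\in\delta(q,\sigma_i^t)\}.$$
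Only finitely many sets $S(s)$ occur. By convexity, $s$ is genuine exactly when $\lambda(s)\in S(s)$. If $s'$ is a well-formed reduct of $s$ at a stage $j\in M$, then
$$\lambda(s')=\lambda(s)-\mathbf e_j,\qquad S(s')+\mathbf e_j\subseteq S(s). \tag{3}$$

**Polyhedra of spurious violations.** Call $(i,x,q)$ *doomed* if mode $i$ is flowing, $x+ta_i\in X_i$ for all real $t\ge0$, and $\mathcal A$ accepts $\sigma_i^\omega$ from $q$. The doomed states form a semilinear set. None is reachable, since $\mathfrak S\models\phi$.

Fix a possible value $S$ of $S(s)$. Consider the well-formed chains $s$ from $Z_0$ to a doomed state with $S(s)=S$. Their vectors $\lambda(s)$ form a semilinear set disjoint from $S$. Write this set as a finite union of nonempty convex rational polyhedra, allowing strict inequalities. Let $\mathcal P$ collect these polyhedra over all $S$.

By the Minkowski–Weyl theorem, the closure of each $P\in\mathcal P$ is a polytope plus a cone with finitely many generators $r\in\mathbb N^M\setminus\{0\}$. Each generator satisfies $P+r\subseteq P$.

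If $\lambda\in P$ is large enough, some generator $r$ has coefficient at least $2$ in a representation of $\lambda$. Then $\lambda-2r$ lies in the closure of $P$, so the midpoint $\lambda-r$ lies in $P$. Hence there is a bound $B$ such that, for all $P\in\mathcal P$,
$$\lambda\in P,\ \|\lambda\|_\infty>B\implies\lambda-r\in P\text{ for some generator }r\text{ of }P. \tag{4}$$

**The function $\mathcal T$.** Let $N_2$ be the set of well-formed $s$ with $\|\lambda(s)\|_\infty\le B$ and $\lambda(s)\notin S(s)$. Let $N_3$ be the set of well-formed $s$ for which there are $P\in\mathcal P$, a generator $r$ of $P$, and $d\in\mathbb N^M$ with $d\le r$ and $d\ne r$, such that
$$\lambda(s)+d-r\in P,\qquad(P-d)\cap S(s)=\emptyset. \tag{5}$$
The set $N_2$ is semilinear because each $S(s)$ has finitely many points of norm at most $B$. The set $N_3$ is semilinear because $(P,r,d,S(s))$ ranges over a finite set. Taking $d=0$ and using (4), we get for every well-formed $s$ and every $P\in\mathcal P$
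$$\lambda(s)\in P,\ P\cap S(s)=\emptyset\implies s\in N_2\cup N_3. \tag{6}$$

We verify (D) for $N=N_1\cup N_2\cup N_3$. Lemma 3.3 covers $N_1$.

If $s\in N_2$, then $s$ is not genuine, so some moving stage has a nonempty segment. By (3), every reduct at that stage lies in $N_1\cup N_2$.

If $s\in N_3$, choose $j$ with $d_j<r_j$. Since $P\subseteq\mathbb R^M_{\ge0}$, we have $\lambda_j(s)\ge1$, so the head of stage $j$ is active. Its ill-formed reducts lie in $N_1$. By (3), a well-formed reduct $s'$ satisfies (5) with $d+\mathbf e_j$ in place of $d$. If $d+\mathbf e_j\ne r$, then $s'\in N_3$. Otherwise $\lambda(s')\in P$ and $(P-r)\cap S(s')=\emptyset$. Since $P\subseteq P-r$, implication (6) gives $s'\in N$.

Let $\mathcal T$ be $-1$ on $N$ and $0$ elsewhere. Then (C1) holds. By (6), every chain from $Z_0$ to a doomed state lies in $N$.

**The potentials.** Let $m$ be the number of modes in the normal form, and put $\xi=1$. At $y=(i,x,q)$ define, independently of $z_0$,

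- $V_1=m-i$;
- $V_2=\sup\{t\ge0:x+ta_i\in X_i\}$ if this is finite, and $V_2=0$ otherwise;
- $V_3$, the number of automaton states reachable from $q$ by words in $\sigma_i^*$.

These functions are nonnegative and semilinear.

Suppose that $z_0\leadsto y\leadsto y'$ with $z_0\in Z_0$ and $y\in F$. Then $y$ is not doomed, and there is a well-formed chain from $y$ to $y'$. If it contains a jump segment, then $V_1$ drops by at least $1$.

Otherwise it is a single flow segment. Thus $y'=(i,x+\lambda a_i,q')$ with $\lambda\ge1$, and $q'$ is reachable from $q$ by a word in $\sigma_i^+$. If the supremum defining $V_2$ is finite, then $V_2$ drops by $\lambda$. If it is infinite, then $\sigma_i^\omega$ is not accepted from $q$, because $y$ is not doomed. As $q$ is accepting, it is not reachable from $q'$ by a word in $\sigma_i^*$. So $V_3$ drops by at least $1$. This proves (C2). ∎

## B Proof of Theorem 4

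### B.1 The System

Put $m=h+1$, $b=2^{m-1}+1$ and $D=\{1,\dots,b-1\}$. Fix a bijection $c=(c_1,\dots,c_m)$ from $D$ to the vectors of $\mathbb F_2^m$ with coordinate sum zero, and put $c(0)=0$. For $u\in[0,1]$ let
$$d(u)=\min(\lfloor bu\rfloor,b-1),\qquad g(u)=bu-d(u).$$

A state $(i,\pi,v,u)$ has a *phase* $i\in\{1,\dots,m+1\}$, a *parity* $\pi\in\mathbb F_2$, a stored number $v\in[0,1]$ and a *tail* $u\in[0,1]$. States of phase $m+1$ are fixed points. For $i\le m$,
$$f(i,\pi,v,u)=\begin{cases}(i,\ \pi+c_i(d(u)),\ v,\ g(u))&\text{if }u>0,\\(i+1,\ \pi,\ v,\ v)&\text{if }u=0.\end{cases}$$
The initial states are $(1,0,v,v)$. The bad states are those of phase $m+1$ and parity $1$. The map $(i,\pi,v,u)\mapsto(v+4i+2\pi,u)$ places the system on finitely many disjoint squares in the plane.

### B.2 A Certificate with $h+1$ Heads

Use the standard automaton. Give a transition from phase $i$ the stage $\min(i,m)$, and use the $m$ left heads. Let $R_i$ consist of the pairs $(x,y)$ of product states such that

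- $\min(\operatorname{phase}x,m)=i$ and $\operatorname{phase}x\le\operatorname{phase}y\le i+1$;
- $x$ and $y$ have the same $v$, and if their phases differ then $y$ has tail $v$;
- if $x$ has phase $m+1$, then $x$ and $y$ have the same system state;
- if their automaton states differ, then $y$ is bad.

These relations satisfy the hypotheses of Lemma 3.3. Let $N_1$ be the resulting set of ill-formed configurations.

Consider configurations in which every segment $s_i=(x_i,y_i)$ is present and goes from phase $i$ to phase $i+1$. Let $\Delta(s)\in\mathbb F_2$ be the sum of the parities of all $2m$ endpoints. Put such an $s$ in $N_2$ if there are $r\in\{0,\dots,m-1\}$ and $u\in[0,1]$, with $u>0$ when $r>0$, such that

- $x_i$ has tail $g(u)$ for $i\le r$ and tail $u$ for $i>r$;
- $\Delta(s)=1+\sum_{i\le r}c_i(d(u))$.

We verify (D) for $N=N_1\cup N_2$ at a configuration $s\in N_2$.

If $u>0$, move the head of stage $r+1$. It stays in its phase, so the segment cannot reduce to $\bot$. The reduct lies in $N_2$, with parameters $(r+1,u)$ if $r+1<m$, and $(0,g(u))$ otherwise. The latter case uses $\sum_ic_i=0$.

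If $u=0$, then $r=0$ and $\Delta(s)=1$, so some $x_i$ and $y_i$ have different parities. The successor $x_i'$ has phase $i+1$ and the parity of $x_i$. Hence $x_i'\ne y_i$ and $(x_i',y_i)\notin R_i$. The reduct lies in $N_1$.

Finally, a well-formed chain from $Z_0$ to $F$ changes the automaton state, so it reaches a bad state. Each segment raises the phase by at most one. Hence all $m$ segments are present, and segment $i$ goes from $(i,\pi_{i-1},v,v)$ to $(i+1,\pi_i,v,v)$, with $\pi_0=0$ and $\pi_m=1$. Such a chain lies in $N_2$, with $r=0$ and $u=v$.

Thus the semilinear function $\mathcal T=-\mathbf 1_N$ satisfies (C1), and (C2) is vacuous. This proves part 1.

### B.3 Definable Sets Miss Distant Digits

For $w\in D^n$ and $0\le j\le n$, put
$$u_j(w)=\sum_{e=j+1}^n w_e\,b^{j-e}.$$
Then $u_n=0$. For $j<n$ we have $0<u_j<1$, $d(u_j)=w_{j+1}$ and $g(u_j)=u_{j+1}$.

Given $L$, call a digit position $e$ *hidden* from $J\subseteq\{0,\dots,n\}$ if $e>L$ and $J\cap[e-L,e-1]=\emptyset$. If $0\in J$, then at most $|J|L$ positions are not hidden.

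**Lemma B.1.** *Let $\mathcal S$ be a finite family of definable subsets of Euclidean spaces, and let $K$ be a positive integer. For all large $L$ and $n=KL$, there is a word $w\in D^n$ with the following property. For every $S\subseteq\mathbb R^r$ in $\mathcal S$ and all $j_1,\dots,j_r\in\{0,\dots,n\}$, the truth of*
$$(u_{j_1}(w),\dots,u_{j_r}(w))\in S \tag{7}$$
*is unaffected by changing at most two digits of $w$, within $D$, at positions hidden from $\{j_1,\dots,j_r\}$.*

*Proof.* Fix $S$, the indices, a hidden position $e$, and all digits outside $[e-L,e]$. Put $\eta=\sum_{a=e-L}^e w_a b^{e-a}$. For $j\ge e$, the number $u_j$ is constant. For $j<e-L$, it is a constant plus $b^{j-e}\eta$. So the tuple in (7) is an affine function of $\eta$.

By uniform finiteness, the preimage of $S$ under an affine map $\mathbb R\to\mathbb R^r$ has at most $C$ boundary points, where $C$ depends only on $\mathcal S$.

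For each choice of $w_{e-L},\dots,w_{e-1}$, varying $w_e$ moves $\eta$ within a closed interval of length $b-2$. These $(b-1)^L\ge2^L$ intervals are pairwise disjoint, and at most $C$ of them contain a boundary point. Hence a change of $w_e$ can affect (7) for at most a fraction $C2^{-L}$ of all words.

Call a word *unstable* if this happens for some $S$, some indices and some hidden $e$. There are only polynomially many such choices in $L$, so the fraction of unstable words is $L^{O(1)}2^{-L}$. The fraction of words within one digit change of an unstable word is at most $1+nb$ times as large. This is less than $1$ for large $L$. Any other word has the required property, as we see by making the two changes in turn. ∎

### B.4 No Certificate with $h$ Heads

Suppose that some NBA admits a definable certificate with $k$ stages and at most $h=m-1$ heads.

The *discrete data* of a configuration or transition are its phases, parities, automaton states and occurrences of $\bot$. Let $\mathcal S$ contain, for each choice of discrete data, the set of real coordinates on which $\mathcal T<0$ and the sets describing $\to_1,\dots,\to_k$. This is a finite definable family.

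Put $M=4(4k+2)L$ and $n=2kM$. Choose $L$ and $w$ by Lemma B.1.

**Step 1: two paths.** Let $t_0=m(n+1)$. The NBA accepts $\emptyset^{t_0}\{\mathsf{bad}\}^\omega$. Fix an accepting run $(q^t)_{t\ge0}$ and a time $t_1\ge t_0$ at which the run is in an accepting state that it visits again later.

A time $t=(i-1)(n+1)+j<t_0$, with $0\le j\le n$, has phase $i$ and *index* $j$. Times $t\ge t_0$ have phase $m+1$ and index $0$. For a word $w'\in D^n$ and a time $t$ of phase $i$ and index $j$, put
$$z_t(w',\pi)=\big((i,\pi,u_0(w'),u_j(w')),\,q^t\big).$$

If $i\le m$ and $j<n$, we say that the step from $t$ to $t+1$ *reads* position $j+1$, and we put $\gamma_t(w')=c_i(w'_{j+1})$. For all other steps put $\gamma_t(w')=0$. Then
$$z_t(w',\pi)\to z_{t+1}(w',\pi+\gamma_t(w'))\qquad\text{if }t<t_0\text{ or }\pi=1. \tag{8}$$

Let $\pi_t=\sum_{t'<t}\gamma_{t'}(w)$, so that $\pi_{t_0}=0$. By (8), the sequences
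$$A_t=z_t(w,\pi_t)\quad(t\le t_0),\qquad B_t=z_t(w,\pi_t+1)\quad(t\ge0)$$
are paths. The state $A_0$ is initial. The state $y=B_{t_1}$ is accepting and satisfies $y\to^+y$. By Lemma 3.2 and (C2),
$$\mathcal T(s)<0\quad\text{for every chain }s\text{ from }A_0\text{ to }y. \tag{9}$$

**Step 2: a window without stage changes.** Divide the $n$ digit positions into $2k$ consecutive windows of length $M$. The stage changes at most $k-1$ times along each of $A$ and $B$. So there is a window $W=\{o+1,\dots,o+M\}$ such that, on each of the two paths and in each phase, all steps reading $W$ have the same stage.

Let $\kappa_A$ and $\kappa_B$ be these stages in phase $1$. We claim that they are equal. The position $e_0=o+M/2$ is hidden from $\{0,o,o+1,o+M-1,o+M\}$. Obtain $w''$ from $w$ by adding $\mathbf e_1+\mathbf e_2$ to $c(w_{e_0})$.

Consider the path (8) for $w''$ from time $o$ to time $o+M$, starting with parity $\pi_o$. Its first step has the discrete data of the corresponding step of $A$. Its last step has those of the corresponding step of $B$. By Lemma B.1 their stages are $\kappa_A$ and $\kappa_B$, so (2) gives $\kappa_A\le\kappa_B$. Starting with the other parity gives the reverse inequality.

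Now define $P_t=A_t$ for $t<e_0$, and $P_t=B_t$ for $e_0\le t\le t_1$. Exactly one step of $P$ is not a transition: the *false step*, which reads $e_0$ in phase $1$. Assign it the stage $\kappa_A$. The stages along $P$ are then nondecreasing.

Stage $\kappa$ occupies a time interval $[\alpha_\kappa,\beta_\kappa]$, possibly of length zero. Let $s_\kappa=(P_{\alpha_\kappa},P_{\beta_\kappa})$ if $\alpha_\kappa<\beta_\kappa$, and $s_\kappa=\bot$ otherwise. By (9), $\mathcal T(s)<0$. No interval endpoint has an index strictly between $o$ and $o+M$.

**Step 3: moving the heads.** Call the indices in $[o+M/4,\,o+3M/4]$ the *core*. While no head has its index in the core, choose a head by (D) and move it inward by one step of $P$. That step is not the false one, so the new configuration is a reduct and $\mathcal T$ remains negative.

The total length of the intervals decreases at each move. Hence some head eventually reaches the boundary of the core, say in phase $i$. Stop at that moment, and let $s$ be the current configuration. Call a step *covered* if it lies in one of the current intervals. Three facts hold.

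1. The stopped head has crossed the first or last quarter $W'$ of $W$ in phase $i$. The steps of phase $i$ that read $W'$ are therefore uncovered.
2. Let $W''$ be the middle half of $W$. The steps of phase $1$ that read $W''$, including the false step, all lie in one current interval.
3. There is a phase $i'\le m$ whose steps reading $W$ all lie in one current interval.

For fact 3, a head would have to cross the core to remove steps reading $W$ in two different phases. So each head has removed such steps in at most one phase, and there are more phases than heads. Fact 1 shows that $i'\ne i$.

**Step 4: repairing the false step.** Let $J$ consist of $0$ and the indices of the times $\alpha,\alpha+1,\beta-1,\beta$ for all current intervals $[\alpha,\beta]$ of positive length. Then $|J|\le4k+1$, so $|J|L<M/4$. We can therefore choose positions $e\in W''$ and $e'\in W'$ that are hidden from $J$.

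Change $w$ to a word $w'$ by setting
$$c(w'_e)=c(w_e)+\mathbf e_1+\mathbf e_{i'},\qquad c(w'_{e'})=c(w_{e'})+\mathbf e_i+\mathbf e_{i'} .$$
Both right-hand sides have coordinate sum zero, so $w'\in D^n$ is well defined. Let $s'$ have the same times and discrete data as $s$, with $w'$ in place of $w$. By Lemma B.1, $\mathcal T(s')<0$.

Let $\epsilon_t$ be the parity of $P_t$. Define the *defect* of an interval $[\alpha,\beta]$ for a word $\tilde w$ as
$$\epsilon_\alpha+\epsilon_\beta+\sum_{\alpha\le t<\beta}\gamma_t(\tilde w)\in\mathbb F_2 .$$
For $w$, the defect is $1$ on the interval containing the false step and $0$ on the others.

Passing to $w'$ adds $1$ to $\gamma_t$ at four steps, counted with multiplicity. Their phases and read positions are
$$(1,e),\qquad(i',e),\qquad(i',e'),\qquad(i,e').$$
By fact 2, the first cancels the defect caused by the false step. By fact 3, the second and third cancel each other. By fact 1, the fourth is uncovered. So all defects vanish for $w'$.

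By (8), each segment of $s'$ is therefore joined by a path. The side condition of (8) holds because the parity is constant from time $t_0$ on, and $\epsilon_\beta=1$ whenever $\beta\ge t_0$.

It remains to check the stages of these paths. The first and last steps of a current interval are not the false step. They read no changed digit, since $e$ and $e'$ are hidden from $J$. So they have the same discrete data as the corresponding transitions of $P$, and Lemma B.1 shows that they have the same stage. By (2), all steps between them have that stage too.

Thus $s'$ is genuine, and Lemma 3.2 gives $\mathcal T(s')\ge0$. This contradiction proves part 2. ∎
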